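# The Price of Batch Normalization without Public Data in Differentially-Private Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—BatchClipping, proposed by Xiao, Xiang, Wang and Devadas, makes Batch Normalization (BN) compatible with differential privacy by completing each batch with public features. Its authors ask whether the public data can be removed. We bound, from above and below, the number of private examples needed to match a BN network by a classifier of single inputs.**

Let $B$ be the batch size, $N$ the number of BN channels and $D\gtrsim\log B$ the input dimension. Consider worst-case networks with constant depth, polynomial size and weights, and $O(1)$ trainable weights, under $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $\delta\le\epsilon/D$. With one BN layer, the price of constant excess error is $\tilde\Theta(\min\{N,BD\}/\epsilon)$ examples. With two or more, it has a phase transition. It is $\tilde\Theta(BD/\epsilon)$ when $B$ is a logarithmic factor below $N$, and only $\tilde\Theta(N/\epsilon)$ when $B$ is a logarithmic factor above $N$.

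The lower bounds hold for every private learner, on tasks that BatchClipping solves with $O(1/\epsilon)$ private examples. They can be nearly quadratic in the size of the network. The matching learners are not computationally efficient.

## 1. Introduction

Differentially-Private Stochastic Gradient Descent (DP-SGD) [2] limits the influence of an example by clipping its gradient. Batch Normalization [3] interferes with this, because every example affects the activations of the rest of its batch. Private training therefore usually replaces BN with another layer.

Xiao, Xiang, Wang and Devadas [1] argue that this replacement is costly. They bound the clipping bias by the sampling noise of the gradients, and observe that BN reduces that noise. Their *BatchClipping* algorithm retains BN by evaluating each private example together with public, unlabeled features. The public features are used again at prediction time, and the sensitivity is that of ordinary DP-SGD. In Section 5.2 of their paper, they leave open how to use BN efficiently without any public data.

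One might expect a cheap solution. A network has two statistics per channel, and the Gaussian mechanism releases $O(N)$ bounded averages from about $\sqrt N/\epsilon$ examples. We show that in general no private method comes close to this cost.

### 1.1. Our Contribution

The *price* of a BN network is the number of private examples needed to match its risk up to $1/10$ without public data. The learner may use any algorithm and any architecture. Our results are as follows.

1) **Upper bounds.** Up to logarithmic factors at constant depth, removing the public features costs at most $BD/\epsilon$ additional examples. It costs at most $N/\epsilon$ if there is one BN layer or if the batch is large (Theorem 3.1).

2) **Two BN layers.** For a network of size $O((B+D)\log BD)$, BatchClipping needs $O(1/\epsilon)$ private examples, while every private learner without the public batch needs $\Omega(BD/(\epsilon+\delta D))$. This remains true given $B/120$ *labeled* public examples (Theorem 4.2).

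3) **One BN layer.** At every batch size, the lower bound is $\Omega(\min\{N,BD/\log D\}/(\epsilon+\delta D))$ (Theorem 5.1).

4) **Large privacy budgets.** Items 2 and 3 assume $\epsilon\le1$ and $D\gtrsim\log B$. For $B=2$, $D=N$ and $\delta\le1/N$, an $\Omega(N)$ separation from BatchClipping persists up to $\epsilon=N/20$ (Theorem 6.1).

| BN layers | Batch size | Worst-case price |
|---|---|---|
| one | any $B\ge2$ | $\tilde\Theta(\min\{N,BD\}/\epsilon)$ |
| two or more | $B\lesssim N/\log D$ | $\tilde\Theta(BD/\epsilon)$ |
| two or more | $B\gtrsim N\log(BD)$ | $\tilde\Theta(N/\epsilon)$ |

TABLE 1: The price of BN under the assumptions of Corollary 5.2.

These are worst-case results. The hard networks are constructed, and all but one of their weights are fixed and known to the learner. Public features come from the task distribution. The learner must output a classifier of single inputs, so it cannot use a batch of test inputs as substitute public data.

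Section 2 gives the model and Section 3 the upper bounds. Sections 4, 5 and 6 present the lower bounds, and Section 7 concludes. Proofs are in the appendices.

### 1.2. Related Works

**Private Normalization:** Davody et al. [4] earlier appended public inputs to a batch during training and prediction. Another approach adds noise to the statistics [5], [6]. It is known empirically that networks can exploit information passed within a batch through BN [7], and BN has been linked to memorization [8]. We know of no previous sample lower bound for replacing the public batch.

**Public versus Private Data:** Public data makes every VC class privately learnable, including classes that are not privately learnable without it [9], [10]. Ganesh et al. [11] separate training with and without public pretraining. They use mean estimation, whose private cost is the square root of the dimension.

The closest lower bounds come from memorization. Brown et al. [12] study mixtures of clusters in which one example per cluster suffices, but $\Omega(D)$ bits of it must be retained. Feldman, Kornowski and Lyu [13] give tasks where about $D/n$ bits must be retained from $n$ examples of a cluster. A pure-DP learner retains $O(\epsilon^2n)$ bits, so this trade-off yields about $\sqrt D/\epsilon$ private examples per cluster. Our task needs $\Omega(D/\epsilon)$ per cluster, which Theorem 3.1 shows to be essentially the maximum.

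**Proof Techniques:** Encrypting a label separately for each recipient is the basic traitor-tracing scheme [14], and its connection to privacy is due to Dwork et al. [15]. We also use the known principle that privacy limits mutual information [16], [12], and the paired ghost sample of [17]. The large-batch upper bound is a compression argument in the style of [18]. Section 6 is inspired by the linear-algebraic tracing of Boneh and Franklin [19].

## 2. Batch Normalization and Private Learning

### 2.1. Preliminaries and Notations

We write $c,C$ for sufficiently small and sufficiently large positive constants. Examples are pairs $(x,y)\in[0,1]^D\times\{\pm1\}$, and $\mathrm{err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$.

**Definition 2.1** (BN Network)**.** *A network is a directed acyclic graph with $D$ inputs and one output. Each non-input node forms an affine function of its predecessors and applies the identity, ReLU or BN. On a batch of $B\ge2$ inputs, a BN node, or channel, maps pre-activations $u_1,\dots,u_B$ to*
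$$\mathrm{BN}(u)_i=\frac{u_i-\mu}{\sqrt{v+\kappa}},\qquad \mu=\frac1B\sum_ju_j,\quad v=\frac1B\sum_j(u_j-\mu)^2.$$
*The stabilizer $\kappa\in(0,1]$ is a fixed constant, as in [3].*

The *size* $s$ counts nodes and edges, $L$ is the depth, and $N$ is the number of channels. The number of *BN layers* is the largest number of channels on a path. Weights, including biases, lie in $[-A,A]$ with $A\ge1$. Of these, $d\ge1$ are trainable and form the vector $w$. The output on the $i$-th member of a batch is $\mathcal{NW}(w,x_1,\dots,x_B)[i]$.

**Definition 2.2** (Differential Privacy)**.** *A learner $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ by adding or removing one record. A learner with public data must satisfy this for each fixed public input.*

**Definition 2.3** (BN Risk and Price)**.** *For $B$ independent examples from $P$, let*
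$$R_B(w)=\Pr\big[y_1\,\mathcal{NW}(w,x_1,\dots,x_B)[1]<1\big],\qquad \mathrm{opt}_B(P)=\inf_wR_B(w).$$
*The price of the network is the least $n$ for which some $(\epsilon,\delta)$-DP learner, given $n$ independent examples from any $P$, outputs a classifier $h$ with $\mathbb E\,\mathrm{err}_P(h)\le\mathrm{opt}_B(P)+1/10$.*

**BatchClipping:** Given a list $Z$ of $B-1$ public features, Algorithm 3 of [1] runs normalized DP-SGD on the loss of $\mathcal{NW}(w,x,Z)[1]$. It predicts with the sign of that output. We draw $Z$ independently from the feature marginal of $P$, and normalize a zero gradient to zero.

### 2.2. Observation from a Batch of Two

Let a channel receive one bit from each of two examples. Its output is zero exactly when the bits agree, so each example learns the other's bit. A BN layer is thus a round of communication within the batch. With one round, the batch can publish a summary. With two, an example can pose a question and receive an answer.

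## 3. Upper Bounds on the Price

Let $\Lambda=L\log(2sAB/\kappa)$, which will bound the precision needed per parameter.

**Theorem 3.1.** *Fix a network, $\epsilon>0$ and $\alpha\in(0,1/2)$. Set $M=\min\{N,BD\}$ if the network has one BN layer or if $B\ge CN\Lambda/\alpha^2$. Otherwise set $M=BD$. There is an $(\epsilon,0)$-DP learner with $\mathbb E\,\mathrm{err}_P(h)\le\mathrm{opt}_B(P)+\alpha$ for every $P$, using*
$$n=O\Big((d+M)\Lambda\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big)\Big)$$
*examples. For $0<\delta\le1/2$, an $(\epsilon,\delta)$-DP learner achieves the same guarantee with*
$$n=O\Big(d\Lambda\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big)+\frac{B+\log(1/\alpha)}{\delta}\Big).$$

*Proof.* See Appendix A. □

The bound $BD$ comes from treating the public features as parameters and selecting them privately. With one BN layer, only their $2N$ statistics matter. With several layers, the test input changes the later activations of the public features, so this reduction fails. For large batches a different argument applies: the statistics are too short a description to overfit the batch, and they can be frozen.

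## 4. Small-Batch Perspective: Two BN Layers

Selecting an entire synthetic batch seems wasteful, since it can have far more coordinates than the network has weights. We now show that its cost is unavoidable.

### 4.1. The Pad Task

The task has $K$ clusters. Each has $2k$ *identities*, grouped into $k\ge2$ fixed pairs called *slots*. We use one of two ciphers.

- **Sign cipher:** a pad $p$ is uniform in $\{\pm1\}$ and $\mathrm{Enc}(y,p)=yp$. Set $q=2$.
- **Shift cipher:** a pad $p$ is uniform in $\{1,\dots,q\}$ and $\mathrm{Enc}(y,p)=p+y$. Set $q=400k$.

Independently draw a uniform label $y_{g,a}$ for each identity $a$ of each cluster $g$, and a pad $p_g(a,b)$ for each ordered pair $a\ne b$. The feature of $(g,a)$ is the binary encoding of
$$x_{g,a}=\Big(g,\ a,\ \big(\mathrm{Enc}(y_{g,a},p_g(a,b))\big)_{b},\ \big(p_g(b,a)\big)_{b}\Big),$$
with zero bits in the positions $b=a$. It has $O(\log K+k\log q)$ bits. Any other member $b$ of the cluster holds the pad $p_g(a,b)$, and so can decrypt the label of $a$.

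In each slot, an independent fair coin declares one identity *present* and the other a *ghost*. The distribution $P$ is uniform on the $Kk$ present examples.

**Lemma 4.1.** *Let $P$ be drawn as above, with either cipher. Suppose an $(\epsilon,\delta)$-DP learner receives $n$ private and $m$ labeled public examples from $P$, where*
$$m\le K/10,\qquad n\,(e^\epsilon-1+4\delta k\ln q)\le Kk/1000.$$
*Then $\mathbb E\,\mathrm{err}_P(h)>2/5$, where the expectation includes the draw of $P$.*

*Proof.* See Appendix B. □

Privacy forces the learner to do almost as well on ghosts as on present examples. To classify a ghost, the output must carry information about that ghost's pads. Different ghosts have independent pads, so $\Omega(Kk)$ bits are needed in total. Each private record supplies only $O(\epsilon)$ of them when $\delta$ is small.

### 4.2. A Small Network for the Pad Task

**Theorem 4.2.** *Let $B\ge2$ and $D\ge C\log B$. There is a constant-depth network with two BN layers, $O(B\log D)$ channels, size $O((B+D)\log BD)$, weights $O(B+D)$ and one trainable weight, and a family $\mathcal P$ of distributions, such that the following hold for all $\epsilon\in(0,1]$ and $\delta\in[0,1]$.*

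*(i) Every $P\in\mathcal P$ has $\mathrm{opt}_B(P)\le1/100$. One iteration of BatchClipping with Laplace noise and $O(1/\epsilon)$ private examples is $(\epsilon,0)$-DP and has expected error at most $1/10$.*

*(ii) Every $(\epsilon,\delta)$-DP learner with at most $B/120$ labeled public examples and*
$$n\le\frac{c\,BD}{\epsilon+\delta D}$$
*private examples has expected error above $2/5$ on some $P\in\mathcal P$.*

*Proof.* See Appendix C. □

In the first BN layer, examples announce their identities. In the second, their cluster-mates return the relevant pads. Each example sends only $O(\log D)$ bits, but which bits it sends depends on the test input.

Taking $B=D$ and $\delta\le\epsilon/D$ gives a network of size $s$ whose price is $\Omega(s^2/(\epsilon\log^2s))$. The dependence on $\delta$ is also sharp. The bound has order $\min\{BD/\epsilon,B/\delta\}$, and the two parts of Theorem 3.1 match it up to a logarithmic factor and an additive $\tilde O(1/\epsilon)$.

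## 5. Batch-Statistics Perspective: One BN Layer

### 5.1. Decryption from Batch Means

The previous network needs a batch at prediction time, as BatchClipping does. Conventional BN instead freezes its statistics after training. Our next network uses BN only to compute means, and works in either mode.

**Theorem 5.1.** *Let $B\ge2$, $D\ge C\log B$ and $N\ge C$. There is a constant-depth network with one BN layer, at most $N$ channels, size and weights $\mathrm{poly}(B,D)$ and one trainable weight, and a family $\mathcal P$, such that the following hold for all $\epsilon\in(0,1]$ and $\delta\in[0,1]$.*

*(i) Theorem 4.2(i) holds. Moreover, with the statistics frozen at their population values, one of $w=\pm1$ has zero error.*

*(ii) Every $(\epsilon,\delta)$-DP learner with no public data and*
$$n\le\frac{c\,\min\{N,\ BD/\log D\}}{\epsilon+\delta D}$$
*has expected error above $2/5$ on some $P\in\mathcal P$.*

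*Proof.* See Appendix D. □

The shift cipher is linear, so an average of pads decrypts the corresponding average of ciphertexts. The label emerges as a small difference between large averages. This is why the heuristic $\sqrt N/\epsilon$ fails: constant relative accuracy in each statistic is not enough.

### 5.2. Implications and the Phase Transition

**Corollary 5.2.** *Let $\epsilon\le1$, $\delta\le\epsilon/D$, $D\ge C\log B$ and $N\ge C$. Consider networks with at most $N$ channels, $O(1)$ trainable weights, depth at most $C_0$, and size and weights at most $(BD)^{C_0}$, for a sufficiently large constant $C_0$. Their worst-case price is given by Table 1, where $\tilde\Theta$ hides factors polylogarithmic in $BD$.*

*Proof.* Here $\Lambda=O(\log BD)$, so Theorem 3.1 gives all three upper bounds. Theorem 5.1 gives the lower bounds in the first and third rows, and Theorem 4.2 gives the second. □

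The price is therefore not monotone in the batch size. For $D=N$ and two BN layers, it grows to $\tilde\Theta(N^2/\epsilon)$ at $B\approx N/\log N$. By $B\approx N\log N$ it has fallen to $\tilde\Theta(N/\epsilon)$.

## 6. Privacy-Budget Perspective: Large $\epsilon$

The final experiments of [1] use $\epsilon$ between 4 and 8, where the factor $e^\epsilon-1$ weakens Lemma 4.1. A different task gives a separation that survives much larger budgets. Here the benchmark is BatchClipping itself, whose trained weight depends on the public feature.

**Theorem 6.1.** *Let $B=2$ and let $D=N\ge C$ be even. There is a constant-depth network of size $O(N)$, with one BN layer of $N$ channels and one trainable weight, and a family $\mathcal P$, such that the following hold.*

*(i) For every $P\in\mathcal P$ and $\epsilon>0$, BatchClipping with one public feature and $O(1+1/\epsilon)$ private examples is $(\epsilon,0)$-DP and has expected error at most $1/10$.*

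*(ii) If $n\le N/20$ and $\epsilon\le N/20$, every $(\epsilon,\delta)$-DP learner with $n$ examples and no public data has expected error at least $1/2-n\delta-2^{-cN}$ on some $P\in\mathcal P$.*

*Proof.* See Appendix E. □

## 7. Conclusion and Prospects

No general method removes the public features from BatchClipping while preserving its sample complexity. In the worst case, each bit of the public batch is worth order $1/\epsilon$ private examples. A single BN layer or a sufficiently large batch limits the cost to about $1/\epsilon$ examples per channel.

Our constants are large, and the results do not exclude good methods for particular architectures on natural data. They show that a guarantee for such a method needs further assumptions. It remains open to find natural assumptions that suffice, and to determine the price within the logarithmic window around $B=N$.

## Appendix A. Proof of Theorem 3.1

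We use the generic learner of [20]. For a finite class $H$ with $|H|\ge2$, the exponential mechanism applied to the number of training errors is $(\epsilon,0)$-DP and satisfies
$$\mathbb E\,\mathrm{err}_P(h)\le\min_{h'\in H}\mathrm{err}_P(h')+O\Big(\sqrt{\frac{\ln|H|}n}+\frac{\ln|H|}{\epsilon n}\Big).\tag{1}$$
It suffices to construct a data-independent $H$, with $\ln|H|=O((d+M)\Lambda)$, that contains a classifier of error at most $\mathrm{opt}_B(P)+\alpha/2$.

**Three families of predictors.**

(a) The functions $x\mapsto\mathcal{NW}(w,x,Z)[1]$ have $d+(B-1)D$ parameters.

(b) With one BN layer, a channel's pre-activation $u$ depends only on the example itself. Let $\mu,v$ be its mean and variance over $Z$, and let $\theta=(B-1)/B$. The channel's output on $x$ is
$$\frac{\theta(u-\mu)}{\sqrt{\kappa+\theta v+\theta(u-\mu)^2/B}}.$$
Treating the pairs $(\mu,v)$ as free gives a family with $d+2N$ parameters that contains (a).

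(c) For any network, replace each channel by $u\mapsto(u-\mu)/\sqrt{v+\kappa}$ with free $(\mu,v)$. These *frozen networks* have $d+2N$ parameters.

**Rounding.** A true BN output, or an output in (b), has magnitude at most $\sqrt B$. By induction on depth, all statistics of actual batches satisfy $|\mu|\le R$ and $0\le v\le R$ for some $R=e^{O(\Lambda)}$. Restrict (b) and (c) to this range. In (c), one layer turns an activation bound $U$ into at most $(sA(U+1)+R)/\sqrt\kappa$. Thus activations in all three families are at most $e^{O(\Lambda)}$.

The map $z\mapsto z/\sqrt{\kappa+\|z\|^2/B}$ is $\kappa^{-1/2}$-Lipschitz in $\ell_2$. So BN is $\sqrt{B/\kappa}$-Lipschitz in $\ell_\infty$. The scalar maps in (b) and (c) are $\kappa^{-1/2}$-Lipschitz in $u$ and $e^{O(\Lambda)}$-Lipschitz in $(\mu,v)$. If all parameters change by at most $\zeta$, the largest change $e_l$ up to depth $l$ therefore satisfies $e_0\le\zeta$ and
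$$e_{l+1}\le sA\sqrt{B/\kappa}\;e_l+e^{O(\Lambda)}\zeta.$$
Hence $e_L\le e^{O(\Lambda)}\zeta$. Rounding to a grid with $e^{O(\Lambda)}$ values per parameter changes every output by at most $1/2$. Let $H$ consist of the signs of the grid predictors in the relevant family.

**Approximation.** Fix $w$ with $R_B(w)\le\mathrm{opt}_B(P)+\alpha/4$. By averaging, some $Z$ has $\Pr[y\,\mathcal{NW}(w,x,Z)[1]<1]\le R_B(w)$. Rounding this predictor in (a) or (b) gives error at most $R_B(w)$. This proves the general and one-layer bounds.

For large batches, let $H_0$ be the grid classifiers in (c) whose weights are the rounding of $w$. Then $\ln|H_0|=O(N\Lambda)$. Draw a labeled batch and freeze its own statistics. By induction on depth, the frozen network reproduces the BN outputs on every member of the batch. Its rounding $\hat h\in H_0$ therefore classifies correctly every member with margin at least 1.

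The network is permutation-equivariant, so the expected fraction of the other members is $R_B(w)$. Hoeffding's maximal inequality over $H_0$ now gives
$$\mathbb E\,\mathrm{err}_P(\hat h)\le R_B(w)+\sqrt{\ln|H_0|/(2B)}.$$
The last term is at most $\alpha/4$ when $B\ge CN\Lambda/\alpha^2$, so $H_0$ contains a suitable classifier.

**The case $\delta>0$.** Mark each record independently with probability $\delta$. Take the features of $B-1$ randomly chosen marked records as $Z$, and use the generic learner on the unmarked records to select $w$ from its grid. If too few records are marked, output a constant classifier.

Let $Q$ be the output law on a dataset. After one record is added, the law is $(1-\delta)Q'+\delta Q''$, where $e^{-\epsilon}Q\le Q'\le e^\epsilon Q$. This implies $(\epsilon,\delta)$-DP in both directions.

By Chernoff's bound, except with probability $\alpha/4$, at least $B-1$ records are marked and at least $n/4$ are unmarked. Given the marks, $Z$ is an i.i.d. sample independent of the unmarked records. The best grid classifier has expected error at most $R_B(w)$ over $Z$, and (1) completes the proof. □

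## Appendix B. Proof of Lemma 4.1

We first bound the information that an approximately private channel can carry.

**Lemma B.1.** *Let $X$ be uniform on a finite set $\mathcal X$, and let $Y$ have law $P_x$ on a finite set given $X=x$. Suppose that, for some law $Q$ and some $a,b\ge0$, we have $P_x(E)\le e^aQ(E)+b$ for all $x$ and $E$. Then $I(X;Y)\le a+b(1+\ln|\mathcal X|)$.*

*Proof.* Write $P_x=A_x+R_x$ with $A_x=\min\{P_x,e^aQ\}$. The mass of $R_x$ is at most $b$. Let $\bar R=\mathbb E R_X$, so that $R_x\le|\mathcal X|\bar R$. Mutual information is at most the average divergence from any fixed law, and we take the normalization of $Q+\bar R$. The log-sum inequality gives
$$I(X;Y)\le\ln(1+b)+\mathbb E\sum\Big(A_X\ln\frac{A_X}{Q}+R_X\ln\frac{R_X}{\bar R}\Big)\le b+a+b\ln|\mathcal X|.\qquad\square$$

Restrict $h$ to binary features, so that it has finitely many possible values. Set
$$r=Kk,\qquad \nu=\frac nr(e^\epsilon-1+4\delta k\ln q)\le\frac1{1000}.$$
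The quantity $1-2\,\mathrm{err}_P(h)$ is the average of $yh(x)$ over the $r$ present examples.

Condition on the slots from which the public and private examples are drawn. These are independent of the labels, pads and coins. Let $t_u$ be the number of private draws from slot $u$. Call a cluster *exposed* if it contains a public draw. Exposed clusters contribute at most $m/K$ to the average. The following steps concern the other clusters.

**Step 1: From present examples to ghosts.** Fix a slot $u$ and all the task randomness except its coin. Features do not depend on the coins. Flipping this coin therefore replaces $t_u$ private records and leaves all other inputs unchanged.

One addition or removal changes the output law by at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$ in total variation. The two output laws are thus within $2t_u(\epsilon+\delta)$. Each identity of the slot is present under one law and a ghost under the other. Averaging over the coin,
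$$\mathbb E[yh(x)\text{ at the present identity}]\le\mathbb E[yh(x)\text{ at the ghost}]+4t_u(\epsilon+\delta).\tag{2}$$
The last terms sum to at most $4\nu r$.

**Step 2: Information about ghost pads.** Condition further on:

- all coins, and all variables of exposed clusters;
- the labels of present identities;
- the pads $p_g(a,b)$ with $a$ present.

Let $G$ be the array of remaining pads $p_g(a,b)$ with $a$ a ghost and $b$ present. It has one row for each ghost and one column for each present identity, and each column has $k$ entries. Let $W$ consist of the ghost labels and the ghost-to-ghost pads.

The public input is now fixed, and a present example $b$ is a function of its column $G_{\cdot b}$. In particular, $W$ is independent of $(G,h)$. The rows of $G$ are mutually independent, as are its columns. With $I_a=I(G_{a\cdot};h)$, the chain rule gives
$$\sum_aI_a\le I(G;h)\le\sum_bI(G_{\cdot b};h\mid\text{the other columns}).\tag{3}$$

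Suppose $b$ was drawn $t$ times, and fix the other columns. Let $Q$ be the output law with these $t$ records removed. It does not depend on $G_{\cdot b}$. By group privacy, Lemma B.1 applies with parameters $t\epsilon$ and $te^{(t-1)\epsilon}\delta$. The term of $b$ in (3) is thus at most
$$t\epsilon+te^{(t-1)\epsilon}\delta(1+k\ln q).$$

Over the draw of slots, $t\sim\mathrm{Bin}(n,1/r)$, so
$$\mathbb E\big[te^{(t-1)\epsilon}\big]=\frac nr\Big(1+\frac{e^\epsilon-1}r\Big)^{n-1}\le\frac{2n}r.$$
Since $1+k\ln q\le2k\ln q$, we obtain
$$\mathbb E\sum_aI_a\le\nu r.\tag{4}$$

**Step 3: Prediction on a ghost.** The feature and label of a ghost $a$ are functions of $(G_{a\cdot},W)$. Replace the joint law of $(G_{a\cdot},h)$ by the product of its marginals. By Pinsker's inequality, this changes $\mathbb E[yh(x)]$ by at most $\sqrt{2I_a}$.

Under the product law, $h$ is independent of $(x,y)$. The label enters $x$ only through $2k-1$ ciphertexts. Their pads are uniform, mutually independent, and independent of the rest of $x$. The laws of $x$ given $y=1$ and $y=-1$ therefore coincide for the sign cipher. For the shift cipher they are within $2(2k-1)/q\le1/100$ in total variation. Hence, under the true law,
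$$\mathbb E[yh(x)\text{ at }a]\le1/100+\sqrt{2I_a}.$$

Combining this with (2), (4) and Jensen's inequality,
$$\mathbb E[1-2\,\mathrm{err}_P(h)]\le\frac mK+4\nu+\frac1{100}+\sqrt{2\nu}<\frac15.\qquad\square$$

## Appendix C. Proof of Theorem 4.2

Use the sign cipher with $K=\max\{1,\lfloor(B-1)/6\rfloor\}$. Then $K\ge B/12$ and $\rho:=(B-1)/K<12$. Let $J=12000$. Take $k$ to be the largest multiple of $J$ for which a feature fits into $D$ bits, and fill unused bits with zeros. Since $D\ge C\log B$, we have $k=\Theta(D)$.

Let $\mathcal P$ contain all resulting pad distributions, together with their versions with every label negated. Part (ii) follows from Lemma 4.1, because $e^\epsilon-1\le2\epsilon$ and $B/120\le K/10$.

**Gates.** On bits, NOT is $1-u$ and OR is $1-\mathrm{ReLU}(1-\sum_ju_j)$. A table with $R$ entries can therefore be read at a binary address in constant depth and size $O(R\log R)$.

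One channel computes the OR of a bit *across the batch*, by
$$1-\mathrm{ReLU}\big(1-u_i-2B\,\mathrm{ReLU}(-\mathrm{BN}(u)_i)\big).\tag{5}$$
This is 0 if all bits vanish, and 1 if $u_i=1$. If $u_i=0$ and another bit is 1, then $-\mathrm{BN}(u)_i\ge(1/B)/\sqrt{1/4+\kappa}\ge1/(2B)$, so it is again 1.

**Protocol.** Encode identities as nonzero strings of $\lceil\log_2(2k+1)\rceil$ bits. Assign both identities of slot $i$ to the *bin* $i\bmod J$.

1) For each cluster $g$ and bin $j$, the first BN layer uses (5) to compute the bitwise OR $S(g,j)$ of the identities of the batch members in that cluster and bin.

2) The second BN layer has one batch-OR for each triple $(g,j,j')$ with $j\ne j'$. A member $b$ of cluster $g$ and bin $j'$ contributes its stored pad $p_g(S(g,j),b)$, encoded as a bit. All other contributions, including those with invalid addresses, are zero.

3) A member $a$ of cluster $g$ and bin $j$ finds the first $j'\ne j$ with $b=S(g,j')\ne0$. It multiplies its ciphertext for $b$ by the pad read from $(g,j,j')$. Call the result $\phi\in\{\pm1\}$, with default value 1.

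The network outputs $w\phi$, and uses $O(K\log k)$ channels. Cluster indicators cost $O(K\log 2K)$ in size, and selecting the channels of one's own cluster costs $O(K\log k)$. There are $O(1)$ further lookups, each of size $O(k\log k)$. The depth is constant and all weights are $O(B+D)$.

**Correctness.** Suppose the first member has a cluster-mate in the batch, and no two members of its cluster share a bin. Then all identities and pads in that cluster are transmitted correctly, so $\phi=y_1$.

The probability of having no cluster-mate is zero if $K=1$, and at most $e^{-6}$ otherwise. The expected number of pairs of members in this cluster is at most $\rho+\rho^2/2\le84$. Each pair shares a bin with probability $1/J$. Therefore
$$R_B(1)\le e^{-6}+84/J<1/100.$$
For negated labels, use $w=-1$.

**BatchClipping.** By symmetry, assume the labels are not negated. Use the logistic loss, $w_0=0$, sampling rate one and any step size $\eta>0$. The normalized gradient of example $i$ is $-\mathrm{sign}(y_i\phi(x_i,Z))$. One iteration gives
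$$w_1=\eta\Big(\sum_{i=1}^n\mathrm{sign}(y_i\phi(x_i,Z))-\Delta\Big).$$
The sum has sensitivity one, so Laplace noise $\Delta$ of scale $1/\epsilon$ gives $(\epsilon,0)$-DP.

Let $e(Z)=\Pr[y\phi(x,Z)<1\mid Z]$. Since $\mathbb E\,e(Z)\le0.01$, we have $e(Z)\le1/4$ with probability at least $0.96$. For such $Z$, the summands are independent with mean at least $1/2$. Chebyshev's inequality gives
$$\Pr[w_1\le0\mid Z]\le\frac{4(n+2/\epsilon^2)}{n^2}\le0.05$$
once $n\ge C(1+1/\epsilon)$. The expected error is at most $0.01+0.04+0.05=1/10$. □

## Appendix D. Proof of Theorem 5.1

Use the shift cipher, and reserve $\lceil\log_2B\rceil$ bits for the cluster. Let $k$ be the largest integer such that $4k\le N$ and a feature fits into $D$ bits. Then $k\ge100$ and $k=\Omega(\min\{N,D/\log D\})$. Set
$$K=\min\big\{\lfloor N/(4k)\rfloor,\ \max\{1,\lfloor(B-1)/6\rfloor\}\big\}.$$
It follows that $Kk\ge\min\{N/8,Bk/12\}=\Omega(\min\{N,BD/\log D\})$, and that $k\ln q\le D$. Define $\mathcal P$ as in Appendix C. Lemma 4.1 gives (ii).

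**An exact identity.** For each cluster $g$ and identity $b$, define two functions of an example.

- $U_{g,b}$ is the indicator that the example is $(g,b)$.
- $V_{g,b}$ is its stored pad $p_g(b,a)$ if the example is $(g,a)$ with $a\ne b$, and zero otherwise.

These $4Kk\le N$ functions take values in $[0,q]$. Write bars for their batch means. Consider a member $(g,a)$ with label $y$ and ciphertexts $e_b=p_g(a,b)+y$. Since $\bar V_{g,a}=\sum_{b\ne a}\bar U_{g,b}\,p_g(a,b)$,
$$\sum_{b\ne a}e_b\bar U_{g,b}-\bar V_{g,a}=y\sum_{b\ne a}\bar U_{g,b}.\tag{6}$$
The sum on the right is at least $1/B$ whenever the batch contains another identity of cluster $g$.

This event fails with probability $(1-(1-1/k)/K)^{B-1}$. That is at most $1/k\le1/100$ if $K=1$, and at most $e^{-6(1-1/k)}<1/100$ otherwise.

**Implementation.** For each of these functions $u$, feed $\lambda u$ to a channel and form
$$\hat u=u-\frac{\sqrt\kappa}\lambda\mathrm{BN}(\lambda u)=u-\frac{u-\bar u}{\sqrt{1+\lambda^2v/\kappa}},$$
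where $v\le q^2$ is the variance of $u$. Then $|\hat u-\bar u|\le\lambda^2q^3/(2\kappa)$. Choose $\lambda=1/\mathrm{poly}(B,k)$ so that this is at most
$$\frac1{2B\,(2k(q+1)+1)}.$$
Since $0\le e_b\le q+1$, replacing the means in the left side of (6) by these estimates changes it by at most $1/(2B)$.

For a bit $\beta$ and $|t|\le R$,
$$\beta t=\mathrm{ReLU}(t-R(1-\beta))-\mathrm{ReLU}(-t-R(1-\beta)).$$
Pads and ciphertexts are given in binary. All the required products and selections are therefore computed exactly in constant depth, with polynomial size and weights.

Let $\phi$ be $2B$ times the estimated left side of (6), and output $w\phi$. On the event above, $y\phi\ge1$. Thus $R_B(1)\le1/100$, and the BatchClipping analysis of Appendix C applies unchanged.

Identity (6) and the approximation bound also hold for population means and variances. The sum on the right of (6) is then $(1-1/k)/K\ge1/B$ for every present example, so the error is zero. □

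## Appendix E. Proof of Theorem 6.1

Write $N=2\ell$. On $\mathbb F_2^{2\ell}$, consider the nondegenerate alternating form
$$\omega(x,x')=\sum_{j=1}^\ell(x_jx'_{\ell+j}+x_{\ell+j}x'_j).$$
Let $\Gamma$ be an invertible linear map preserving $\omega$. To sample from $P_\Gamma$, draw a uniform bit $t$ and a uniform $v\in\mathrm{span}(e_2,\dots,e_\ell)$. Set $y=(-1)^t$. Set $x=\Gamma(e_1+v)$ if $t=0$, and $x=\Gamma(e_{\ell+1}+v)$ if $t=1$. Any two examples then satisfy
$$\omega(x,x')=t+t'.\tag{7}$$
Let $\mathcal P$ be the family of all $P_\Gamma$.

**Part (i).** Apply one channel to each input bit. On the batch $(x,z)$, a fixed multiple of the absolute values of their outputs equals $x+z$ over $\mathbb F_2$. The network computes
$$\phi=(-1)^{\omega(x,x+z)}=(-1)^{\omega(x,z)}.$$
This takes $N$ AND gates and the parity of their sum. The parity of an integer in $[0,N]$ is computed by one layer of $O(N)$ ReLUs. By (7), $\phi$ is the label of $x$ times the label of $z$. For fixed $z$, one of $\pm\phi$ is thus a perfect classifier, and the Chebyshev calculation in Appendix C proves (i).

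**Part (ii).** Draw $\Gamma$ uniformly. Let $x_1,\dots,x_n$ be the training features and $x$ a test feature, where $n\le\ell/10$. Their vectors $v$ are linearly independent except with probability at most $2^{n+2-\ell}$. Condition on this event, which is independent of the labels.

Witt's extension theorem [21] states that, in a finite-dimensional space with a nondegenerate alternating form, every form-preserving isomorphism between subspaces extends to one of the whole space. Hence, given the labels, the features are uniform among linearly independent tuples satisfying (7). The same holds for the training features alone.

Given the training set and the test bit $t$, the feature $x$ is therefore uniform on
$$A_t=\{x:\omega(x,x_i)=t+t_i\text{ for all }i\}$$
with the span of the $x_i$ removed. This law is within $2^{2n-2\ell}$ of the uniform law on $A_t$.

Define $\hat h(u)=2^{-2\ell}\sum_xh(x)(-1)^{\omega(x,u)}$ and $x_I=\sum_{i\in I}x_i$. Expanding the indicator of $A_t$ in characters gives
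$$\mathbb E_t\,\mathbb E_{x\in A_t}\big[(-1)^th(x)\big]=\sum_{I\subseteq[n],\ |I|\text{ odd}}(-1)^{\sum_{i\in I}t_i}\,\hat h(x_I).\tag{8}$$
Let $\mathcal L(h)=\{u:|\hat h(u)|\ge2^{-\ell/5}\}$. By Parseval's identity, $|\mathcal L(h)|\le2^{2\ell/5}$. If no $x_I$ with $|I|$ odd lies in $\mathcal L(h)$, then (8) is at most $2^{n-\ell/5}\le2^{-\ell/10}$. Otherwise, for some $i$,
$$x_i\in\mathcal L(h)+\mathrm{span}\{x_j:j\ne i\}.\tag{9}$$

Suppose the learner is run with record $i$ removed. Given its output, the other training records and $t_i$, the vector $x_i$ is uniform on a set of at least $2^{2\ell-n+1}-2^{n-1}\ge2^{2\ell-n}$ points. So (9) has probability at most
$$2^{2\ell/5+n}/2^{2\ell-n}\le2^{-7\ell/5}.$$

Apply privacy to each fixed training set and then average. In the actual run, (9) has probability at most $e^\epsilon2^{-7\ell/5}+\delta$. A union bound over $i$, with $\epsilon\le\ell/10$, gives
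$$\mathbb E[yh(x)]\le n\delta+2^{-\Omega(\ell)}.$$
The costs of the conditioning and of passing to $A_t$ are absorbed in the last term. Since the error equals $(1-\mathbb E[yh(x)])/2$, some $\Gamma$ satisfies (ii). □
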